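\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage[left=3cm,right=3cm,top=3cm,bottom=3cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\N}{\mathbb{N}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\DeclareMathOperator{\tr}{tr}

\title{\bf Approximating the Sobolev moment cone with sum-of-squares densities: the optimal matrix size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Henrion and Rudi approximate from the inside the cone of moments of measures on the unit ball of the Sobolev space $H^m(T^n)$, using sum-of-squares densities with respect to a reference measure. We determine how accurate this construction can be when the reference measure and the basis functions are arbitrary. For probability measures on real-valued functions, and Fourier moments of all frequencies up to any fixed algebraic degree, the least $\ell_2$ Hausdorff error with Gram matrices of size $K$ is asymptotic to $(\kappa/\log K)^{m/n}$. The constant $\kappa$ is explicit and does not depend on the degree. For first degree moments we find the least size up to a factor polynomial in the inverse error. The hierarchy of Henrion and Rudi is asymptotically optimal for a suitable atomic reference measure, and it misses the optimal order for every centered Gaussian measure with independent Fourier modes. The lower bounds come from a comparison with determinantal sampling.
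\end{abstract}

\section{Introduction}

The {\em moment-sums of squares (SOS) hierarchy} brackets the value of a {\em polynomial optimization problem} (POP). Its upper bounds, due to Lasserre \cite{l11}, minimize the mean of the objective over SOS densities of degree $2r$ with respect to a {\em reference measure}. For classical reference measures their error is $O(1/r^2)$ on the box, the sphere and the ball, and linear objectives show that this is sharp on the first two \cite{dl20,dl22,sl22}. Rates for the Gaussian measure on a finite-dimensional space were obtained recently in \cite{gkk26}.

Henrion and Rudi \cite{hr24} carried the hierarchy over to the unit ball of a Sobolev space. They built outer and inner semidefinite approximations of its cone of moments. For the outer ones they state a bound in the Hausdorff distance \cite[Prop.~7]{hr24}. For the inner ones they state convergence without a rate \cite[Prop.~9]{hr24}, and they leave the reference measure free, with the Gaussian measure as a suggestion. To know how far this construction can be improved, one needs lower bounds that hold for all reference measures and keep track of the growing number of Fourier modes.

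The closest earlier tool is the observation of \cite{mpsv20}, used in \cite{dl22}, that the upper bound is no better than the minimum over the nodes of a positive cubature rule. For general basis functions and Gram matrices of size $K$, the node count given by this argument is at least of order $K^2$, so that half of the exponent of an exponential lower bound is lost. One must also know how many nodes are needed. There are general estimates for approximation by polytopes \cite{bi75,b14,n19} and sharp asymptotics for covering ellipsoids by balls \cite{dpp04,lp04}, but we know of no sharp result for polytopes in a Sobolev ellipsoid. Lower bounds on arbitrary semidefinite lifts, such as \cite{lrs15,ghr26}, cannot detect the obstruction studied here, because it already occurs for first degree moments, which have a small lift.

This paper gives the optimal size. For real-valued functions, and moments of all frequencies up to any fixed algebraic degree, the least size $K$ that gives Hausdorff error $\eps$ in $\ell_2$ satisfies $\log K\sim\kappa\,\eps^{-n/m}$, where
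\begin{equation}\label{kappa}
\kappa:=\max_{0<t<1}\ \frac{t^{n/(2m)}}{2}\int_{\{u\in\R^n:\,|u|\leq1\}}\log\frac{1}{t+(1-t)|u|^{2m}}\,du
\end{equation}
(Theorem \ref{thm:all}). For first degree moments, an explicit product gives $K$ itself up to a factor polynomial in $1/\eps$ (Theorem \ref{thm:first}). The hierarchy of \cite{hr24} reaches the constant $\kappa$ with one atomic reference measure (Theorem \ref{thm:atomic}), while centered Gaussian measures with independent Fourier modes lose an unbounded factor. Behind the lower bounds is the fact that $K$ suitable random points, drawn without knowing the objective, give in expectation an upper bound at least as good as the one from SOS densities of size $K$ (Theorem \ref{thm:grid}).

Our lower bounds concern approximations of the moment cone by SOS densities. They do not apply to other semidefinite lifts, nor to families of densities built from the objective, as in \cite{l21}. The optimal reference measure serves to prove sharpness and is not meant for computation.

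We proceed as follows. Section \ref{sec:problem} states the problem, and Section \ref{sec:dpp} compares densities with random points. Section \ref{sec:size} contains the matching bounds on the size. Section \ref{sec:ref} discusses the choice of the reference measure, Section \ref{sec:pop} gives consequences for Sobolev POPs, and Section \ref{sec:conclu} concludes.

\section{Inner approximation problem}\label{sec:problem}

Fix positive integers $m,n$ and let $w_a:=(1+|a|^2)^m$ for $a\in\Z^n$. Here $|\cdot|$ is the Euclidean or $\ell_2$ norm. Logarithms are natural, and $\log_+:=\max(\log,0)$. We work with real-valued functions on the torus $T^n$, in agreement with the identity $|c_a|^2=c_ac_{-a}$ used in \cite{hr24}. Through its Fourier coefficients, the unit ball $B$ of $H^m(T^n)$ is identified with the compact ellipsoid
\[
E:=\Big\{c\in\ell_2(\Z^n): c_{-a}=\overline{c_a},\ \sum_a w_a|c_a|^2\leq1\Big\}.
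\]
An index $\ba$ is a finite multiset of frequencies, and $c^{\ba}:=\prod_{a\in\ba}c_a$. Thus each monomial is counted once. For $\delta\in\N\cup\{\infty\}$ let $Z_\delta:=\{a\in\Z^n:\max_i|a_i|\leq\delta\}$. Let $A_{d,\delta}$ be the set of indices with at most $d$ elements, all in $Z_\delta$. The bounds $d\geq1$ and $\delta$ are the {\it algebraic degree} and the {\it harmonic degree}. The moments of a measure $\mu$ on $E$ are $y_{\ba}(\mu):=\int c^{\ba}d\mu$.

The monomials of degree $k$ are among the entries of the tensor $c^{\otimes k}$. Hence, for $c,c'\in E$,
\begin{equation}\label{tensor}
\sum_{\#\ba=k}|c^{\ba}|^2\leq|c|^{2k}\leq1,\qquad
\Big(\sum_{\ba\in A_{d,\infty}}|c^{\ba}-c'^{\,\ba}|^2\Big)^{1/2}\leq d^2|c-c'|.
\end{equation}

An {\it inner scheme of size $K$} is a pair $I=(\gamma,G)$. The reference measure $\gamma$ is a finite Borel measure on $E$, and $G$ is a Borel map from $E$ to the positive semidefinite Hermitian $K\times K$ matrices, with $0<\int\tr G\,d\gamma<\infty$. The scheme generates the non-empty convex set
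\[
P(I):=\{\text{probability measures of the form }\tr(XG)\,\gamma\text{ with }X\succeq0\},
\]
where $X$ is the Gram matrix of the density. Its error on an index set $A\subset A_{d,\infty}$ is
\[
d_H(I,A):=\sup_{\mu}\ \inf_{\nu\in P(I)}\|y(\mu)-y(\nu)\|_{\ell_2(A)},
\]
where $\mu$ ranges over all probability measures on $E$. This is the Hausdorff distance between the unit mass sections of the Sobolev moment cone and of its inner approximation. By convexity, it suffices to let $\mu$ range over Dirac measures.

\begin{example}\label{ex:hr}
For $r\geq1$ and $\rho\geq0$, let $\phi_r$ be the vector of the $D_{r,\rho}:=\binom{(2\rho+1)^n+r}{r}$ monomials indexed by $A_{r,\rho}$. The inner approximation $C^{\mathrm{inn}}_{r,\rho}$ of \cite{hr24} corresponds to the scheme $I_{r,\rho}(\gamma)$ with
\[
G=\mathrm{diag}\Big(\phi_r\phi_r^*,\ \big(1-\textstyle\sum_{a\in Z_\rho}w_a|c_a|^2\big)\phi_{r-1}\phi_{r-1}^*\Big).
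\]
Its size $K_{r,\rho}$ lies between $D_{r,\rho}$ and $2D_{r,\rho}$. Sparse or non-polynomial bases, and further non-negative multipliers, also give inner schemes.
\end{example}

\begin{example}\label{ex:grid}
A grid $Y\subset E$ of $K$ points is an inner scheme of size $K$. Take for $\gamma$ its counting measure, and for $G$ the diagonal matrix of the indicator functions of its points. Then $P(Y)$ consists of all probability measures on $Y$.
\end{example}

{\bf Inner approximation problem}: given $A$ and $\eps>0$, what is the least size $K(\eps,A)$ of an inner scheme $I$ with $d_H(I,A)\leq\eps$?

\medskip
It is convenient to use real coordinates. Let $u_0:=1$ and, for one representative $a$ of each pair $\pm a\neq0$, let $u_a:=\sqrt2\cos(2\pi\scal{a}{\cdot})$ and $u_{-a}:=\sqrt2\sin(2\pi\scal{a}{\cdot})$. Writing $f=\sum_aw_a^{-1/2}x_au_a$ identifies $B$, and hence $E$, with the set of real sequences $x$ such that $|x|\leq1$. For a real sequence $v\in\ell_2(\Z^n)$ let
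\[
h_I(v):=\sup_{\nu\in P(I)}\int\scal{v}{x}\,d\nu,\qquad |v|_w^2:=\sum_aw_av_a^2 .
\]

\begin{proposition}\label{support}
It holds $d_H(I,A_{1,\delta})\leq\eps$ if and only if $h_I(v)\geq|v|-\eps|v|_w$ for every $v$ with finite support in $Z_\delta$.
\end{proposition}

\begin{proof}
Up to an isometry, the vector of first degree moments of $\mu$ is $(w_a^{-1/2}\int x_a\,d\mu)_{a\in Z_\delta}$. As $\mu$ ranges over all probability measures, or over $P(I)$, this vector describes two nested bounded convex sets. Their support functions at the point $(w_a^{1/2}v_a)_a$, whose norm is $|v|_w$, are $|v|$ and $h_I(v)$. The Hausdorff distance is the supremum of the difference of the support functions over unit vectors. By continuity, finitely supported vectors suffice.
\end{proof}

\section{Determinantal sampling}\label{sec:dpp}

The next statement is a form of the stochastic domination of determinantal processes, see Lyons \cite{l03}. We give a direct proof.

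\begin{proposition}\label{dpp}
For every inner scheme $I$ of size $K$ there is a non-empty random set $\mathcal Y\subset E$ of at most $K$ points, and a probability measure $\chi$ on $E$, such that
\[
\nu(S)\leq\Prob(\mathcal Y\cap S\neq\emptyset)\leq K\chi(S)
\]
for every $\nu\in P(I)$ and every Borel set $S\subset E$.
\end{proposition}

\begin{proof}
Let $M:=\int G\,d\gamma$ have rank $k\leq K$. For $\gamma$-almost every $c$, the matrix $G(c)$ vanishes on $\ker M$. Restricting $G$ to the range of $M$ and conjugating it by $M^{-1/2}$ does not change $P(I)$. So we may assume that $M$ is the identity of size $k$. The elements of $P(I)$ then correspond to $\tr X=1$.

Let $\psi(c,i)$ be the $i$th column of $G(c)^{1/2}$. Equip $\Omega:=E\times\{1,\ldots,k\}$ with the product of $\gamma$ and the counting measure. Andr\'eief's identity, the integral form of the Cauchy--Binet formula, gives
\[
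\frac1{k!}\int_{(S\times\{1,\ldots,k\})^k}\big|\det(\psi(\omega_1),\ldots,\psi(\omega_k))\big|^2d\omega=\det G_S,\qquad G_S:=\int_SG\,d\gamma.
\]
The case $S=E$ shows that $|\det(\psi(\omega_1),\ldots,\psi(\omega_k))|^2/k!$ is a probability density on $\Omega^k$. Let $\mathcal Y$ consist of the $E$-components of a sample from it, and let $\chi$ be their common law. The eigenvalues of $G_S$ lie in $[0,1]$, so that
\[
\Prob(\mathcal Y\subset S)=\det G_S\leq\lambda_{\min}(G_S)\leq\tr(XG_S)=\nu(S).
\]
Applied to the complement of $S$, this is the first inequality. The second is the union bound.
\end{proof}

For the SOS polynomials of a given degree, the density of $\chi$ with respect to $\gamma$ is the normalized diagonal of the Christoffel--Darboux kernel.

\section{Size of inner approximations of the Sobolev moment cone}\label{sec:size}

We first find the size needed for $h_I$ to dominate the support function of an ellipsoid inside the unit ball. For a finite non-empty set $J\subset\Z^n$ and semi-axes $\sigma\in[0,1)^J$, let
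\[
R(\sigma):=\frac12\sum_{a\in J}\log\frac1{1-\sigma_a^2}.
\]
Products of vectors, such as $\sigma v$, are taken entrywise. Throughout this section $g$ is a standard Gaussian vector in $\R^J$.

\subsection{Lower bound}

\begin{proposition}\label{lower}
Let $\sigma\in(0,1)^J$ and $\sigma_*:=\max_a\sigma_a$. If an inner scheme $I$ of size $K$ satisfies $h_I(v)\geq|\sigma v|$ for all $v\in\R^J$, then
\[
K\geq e^{-1/2}\sqrt{1-\sigma_*^2}\ e^{R(\sigma)}.
\]
\end{proposition}

\begin{proof}
Let $\lambda\geq0$. By Jensen's inequality and Proposition \ref{dpp},
\[
e^{\lambda|\sigma v|}\leq\sup_{\nu\in P(I)}\int e^{\lambda\scal vx}d\nu\leq K\int e^{\lambda\scal vx}d\chi.
\]
Take $v=g$ and average. Since $|x|\leq1$, we get $\Ex\,e^{\lambda|\sigma g|-\lambda^2/2}\leq K$. This also holds, trivially, for $\lambda<0$. Now observe that
\[
-\tfrac12|v|^2+\lambda|\sigma v|-\tfrac12\lambda^2=-\tfrac12\sum_a(1-\sigma_a^2)v_a^2-\tfrac12(\lambda-|\sigma v|)^2 .
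\]
Rescaling the variables of the Gaussian integral therefore gives, for all $\lambda\in\R$,
\begin{equation}\label{laplace}
K\geq e^{R(\sigma)}\,\Ex\,e^{-(\lambda-V)^2/2},\qquad V:=\Big(\sum_a\frac{\sigma_a^2g_a^2}{1-\sigma_a^2}\Big)^{1/2}.
\end{equation}
The variable $V$ is a $\tau$-Lipschitz function of $g$, where $\tau^2:=\sigma_*^2/(1-\sigma_*^2)$. By the Gaussian Poincar\'e inequality, its variance is at most $\tau^2$. Average \eqref{laplace} over a Gaussian $\lambda$ of mean $\Ex V$ and variance $\tau^2$, and use Jensen's inequality again:
\[
Ke^{-R(\sigma)}\geq\frac1{\sqrt{1+\tau^2}}\,\Ex\exp\Big(-\frac{(V-\Ex V)^2}{2(1+\tau^2)}\Big)\geq\frac{e^{-1/2}}{\sqrt{1+\tau^2}}.
\]
It remains to note that $1+\tau^2=1/(1-\sigma_*^2)$.
\end{proof}

\subsection{Upper bound}

The converse rests on a measure that charges all the half-spaces that touch the ellipsoid from outside. The change of measure in the proof is that of the Gaussian test channel of rate distortion theory \cite[Ch.~10]{ct06}.

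\begin{proposition}\label{cap}
Let $\sigma\in[0,1)^J$ and $N:=\#J$. There is a probability measure $\mu_\sigma$ on the unit ball of $\R^J$ such that, for all $v\in\R^J$,
\[
\mu_\sigma\{x:\scal vx\geq|\sigma v|\}\geq\frac{e^{-R(\sigma)}}{66N}.
\]
\end{proposition}

\begin{proof}
If $\sigma=0$, take the Dirac measure at $0$. Otherwise we set $x_a=0$ whenever $\sigma_a=0$ and discard these coordinates. So we may assume that all $\sigma_a$ are positive, and that $v\neq0$. Let $z$ have independent centered Gaussian entries of variances $\sigma_a^2/(1-\sigma_a^2)$, and let $\mu_\sigma$ be the law of $z/|z|$.

Scale $v$ so that $\sum_a\sigma_a^2(1-\sigma_a^2)v_a^2=1$. For $\lambda>0$ let
\[
q_\lambda(z):=2\lambda\scal vz-|z|^2-\lambda^2|\sigma v|^2 .
\]
By the inequality of arithmetic and geometric means, $q_\lambda(z)\geq0$ implies $\scal vz\geq|z|\,|\sigma v|$. Comparing Gaussian densities shows that the law of $z_\lambda:=\lambda\sigma^2v+\sigma g$ has density $\exp(R(\sigma)+q_\lambda/2)$ with respect to the law of $z$. Hence, for every $\lambda>0$,
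\begin{equation}\label{tilt}
\mu_\sigma\{x:\scal vx\geq|\sigma v|\}\geq e^{-R(\sigma)-1/2}\ \Prob\big(0\leq q_\lambda(z_\lambda)\leq1\big).
\end{equation}
Expanding, we find $q_\lambda(z_\lambda)=(\lambda+\xi)^2-\zeta$, where
\[
\xi:=\sum_a\sigma_a(1-\sigma_a^2)v_ag_a,\qquad\zeta:=\xi^2+|\sigma g|^2
\]
do not depend on $\lambda$. We have $\Ex\,\xi^2\leq1$ and $\Ex\,\zeta\leq2N$, so $\zeta\leq4N$ with probability at least $1/2$. On this event, the interval $[\sqrt\zeta-\xi,\sqrt{\zeta+1}-\xi]$ is contained in $[0,2\sqrt{5N}]$ and has length at least $1/(2\sqrt{5N})$. For $\lambda$ in this interval, $0\leq q_\lambda(z_\lambda)\leq1$. So the average over $\lambda\in(0,2\sqrt{5N}]$ of the probability in \eqref{tilt} is at least $1/(40N)$. Finally, $40\sqrt e<66$.
\end{proof}

To turn such a measure into a grid, we follow Nasz\'odi \cite{n19} and use the epsilon-net theorem of Haussler and Welzl \cite{hw87}, see also \cite[Ch.~10]{m02}. For half-spaces it reads as follows.

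\begin{proposition}\label{net}
There is an absolute constant $C_0$ with the following property. For every probability measure on $\R^N$ and every $0<\eta\leq1/2$, some set of at most $C_0N\eta^{-1}\log(1/\eta)$ points of its support meets every closed half-space of measure at least $\eta$.
\end{proposition}

\subsection{First degree moments}

Define
\begin{equation}\label{Lambda}
\Lambda_\delta(\eps):=\sup_{0<t\leq1}\ \frac12\sum_{a\in Z_\delta}\log_+\frac1{t+(1-t)\eps^2w_a/t}.
\end{equation}
Only the frequencies with $\eps^2w_a<t$ contribute to the sum.

\begin{theorem}\label{thm:first}
Let $0<\eps\leq1/2$ and $\delta\in\N\cup\{\infty\}$. Let $N\leq3^n\eps^{-n/m}$ be the number of $a\in Z_\delta$ with $\eps^2w_a<1$. Then, with an absolute constant $C$,
\[
\sqrt{\eps/e}\ \,e^{\Lambda_\delta(\eps)}\ \leq\ K(\eps,A_{1,\delta})\ \leq\ C\,N^4\log^2(1/\eps)\ e^{\Lambda_\delta(\eps)}.
\]
The upper bound is achieved by a grid.
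\end{theorem}

\begin{proof}
Write $\Lambda:=\Lambda_\delta(\eps)$. For $0<t\leq1$ and all $a$ we have
\begin{equation}\label{floor}
t+(1-t)\eps^2w_a/t\geq t+\eps^2/t-\eps^2\geq\eps.
\end{equation}

For the lower bound, let $I$ have size $K$ and error at most $\eps$. Fix $t$ for which the sum in \eqref{Lambda} is positive. Let $J:=\{a\in Z_\delta:\eps^2w_a<t\}$ and $\sigma_a^2:=(1-t)(1-\eps^2w_a/t)$. Then $1-\sigma_a^2$ is the denominator in \eqref{Lambda}. For $v\in\R^J$ we have $\eps|v|_w\leq|v|$ and
\[
(|v|-\eps|v|_w)^2-|\sigma v|^2=(t|v|-\eps|v|_w)^2/t\geq0 .
\]
So $h_I(v)\geq|\sigma v|$ by Proposition \ref{support}. Proposition \ref{lower} and \eqref{floor} give $K\geq\sqrt{\eps/e}\,e^{R(\sigma)}$. Now take the supremum over $t$.

For the upper bound, let $J:=\{a\in Z_\delta:\eps^2w_a<1\}$ and $t_k:=(1+1/N)^{-k}$. The least $L$ with $t_L\leq\eps$ satisfies $L\leq4N\log(1/\eps)$. For $k=1,\ldots,L$ define $\sigma^{(k)}\geq0$ on $Z_\delta$ by
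\[
(\sigma_a^{(k)})^2:=(1-t_k)\max\{0,\,1-\eps^2w_a/t_{k-1}\}.
\]
This vanishes outside $J$. Where it is positive,
\[
1-(\sigma_a^{(k)})^2=t_k+(1-t_k)\frac{\eps^2w_a}{t_{k-1}}\geq\frac1{1+1/N}\Big(t_{k-1}+(1-t_{k-1})\frac{\eps^2w_a}{t_{k-1}}\Big).
\]
Hence $R(\sigma^{(k)})\leq\Lambda+1/2$.

Let $v$ have finite support in $Z_\delta$. We claim that $|\sigma^{(k)}v|\geq|v|-\eps|v|_w$ for some $k$. This is clear if the right-hand side is not positive. Otherwise $t:=\eps|v|_w/|v|$ lies in $[\eps,1)$, and for $k$ such that $t_k\leq t\leq t_{k-1}$ we have
\[
|\sigma^{(k)}v|^2\geq\sum_a(1-t)(1-\eps^2w_a/t)v_a^2=(1-t)^2|v|^2=(|v|-\eps|v|_w)^2 .
\]
By the claim and Proposition \ref{cap}, the average of the $L$ measures $\mu_{\sigma^{(k)}}$ gives mass at least $\eta:=e^{-\Lambda}/(110NL)$ to each set $\{x\in\R^J:\scal vx\geq|v|-\eps|v|_w\}$. Each such set is a closed half-space or all of $\R^J$. Proposition \ref{net} provides a grid in the unit ball which meets all of them, and its error is at most $\eps$ by Proposition \ref{support}. By \eqref{floor} we have $\Lambda\leq\frac N2\log(1/\eps)$, so $\log(1/\eta)=O(N\log(1/\eps))$. This gives the stated number of points.
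\end{proof}

From now on, implied constants may depend on $m$ and $n$.

\begin{proposition}\label{weyl}
As $\eps\to0$ it holds $\Lambda_\infty(\eps)=\kappa\,\eps^{-n/m}+O(\eps^{-(n-1)/m}\log(1/\eps))$, with $\kappa$ given by \eqref{kappa}.
\end{proposition}

\begin{proof}
For $0<t<1$ let $F_t(s):=\frac12\log_+\big(1/(t+(1-t)s^{2m}/t)\big)$. This function is continuous and non-increasing on $[0,\infty)$, is at most $\frac12\log(1/t)$, and vanishes for $s\geq1$. The quantity maximized in \eqref{Lambda} is $\sum_aF_t(\eps^{1/m}\sqrt{1+|a|^2})$. By scaling, the quantity maximized in \eqref{kappa} is $\kappa_t:=\int_{\R^n}F_t(|u|)\,du$.

The number of $a\in\Z^n$ with $\sqrt{1+|a|^2}<s$ differs from the volume of the ball of radius $s$ by $O((1+s)^{n-1})$. Integrating this estimate over the level sets of $F_t$ shows that the sum differs from $\kappa_t\eps^{-n/m}$ by $O(\eps^{-(n-1)/m}\log(1/t))$. This suffices when $t\geq\eps^2$. When $t<\eps^2$, the sum vanishes and $\kappa_t\eps^{-n/m}=O(1)$, because the integrand in \eqref{kappa} is at most $\log|u|^{-2m}$.
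\end{proof}

\subsubsection{Example}

Let $m=n=1$. With $t=\cos^2\theta$, formula \eqref{kappa} becomes
\[
\kappa=\max_{0<\theta<\pi/2}2\cos\theta\,(1-\theta\cot\theta)\approx0.399,
\]
and $\log K(\eps,A_{1,\infty})=\kappa/\eps+O(\log(1/\eps))$. In comparison, the volume bound shows that an $\eps$-net of $E$ has at least $\exp((2-o(1))/\eps)$ points.

Take $\eps=0.01$, $\delta=44$ and $t=1/5$. The terms of \eqref{Lambda} are $\frac12\log_+(1/(0.2004+0.0004a^2))$, and they vanish for $|a|\geq45$. Their sum is at least the corresponding integral, which exceeds $39.87$, minus the largest term, which is below $0.81$. So $\Lambda_{44}(0.01)>39$ and
\[
K(0.01,A_{1,44})>10^{15}.
\]
For the same moments, the outer approximation of \cite{hr24} is exact at $r=1$, by the Cauchy--Schwarz inequality. Its moment matrix has size $90$.

\subsection{Higher degree moments}

Higher degree moments do not change the constant. Large low frequency coefficients amplify the error made on the high frequencies, but they also leave less room in the ball for these frequencies, and the second effect compensates for the first.

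\begin{proposition}\label{higher}
For $0<\eps\leq1/2$ there are grids $Y_\eps\subset E$ such that $\log\#Y_\eps\leq(\kappa+o(1))\eps^{-n/m}$ as $\eps\to0$ and, for all $d\geq1$,
\[
d_H(Y_\eps,A_{d,\infty})\leq\eps+(d^2+4)\eps^2 .
\]
\end{proposition}

\begin{proof}
Call a frequency $a$ low if $w_a<\eps^{-3/2}$, and high otherwise. The number of low frequencies is $N_0=O(\eps^{-3n/(4m)})$. Let $Y^{\rm lo}$ be the set of points of $E$, supported on the low frequencies, whose coordinates $x_a$ are integer multiples of $\eps^2/\sqrt{N_0}$. Then $\log\#Y^{\rm lo}=O(N_0\log(1/\eps))=o(\eps^{-n/m})$. Let $Y^{\rm hi}$ be the projection on the high frequencies of the grid of Theorem \ref{thm:first} for $\delta=\infty$. For $b\in Y^{\rm lo}$ let $\beta_b:=(1-\sum_aw_a|b_a|^2)^{1/2}$, and set
\[
Y_\eps:=\{b+\beta_bz:b\in Y^{\rm lo},\ z\in Y^{\rm hi}\}\subset E.
\]
The bound on $\#Y_\eps$ follows from Theorem \ref{thm:first} and Proposition \ref{weyl}.

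Let $c\in E$. Rounding its low coordinates $x_a$ towards zero gives a point $b+z\in E$, where $b\in Y^{\rm lo}$ and $z$ is the high part of $c$. By \eqref{tensor}, this changes the moment vector by at most $d^2\eps^2$. Write $\beta:=\beta_b$, so that $z\in\beta E$. If $\beta=0$ then $b+z\in Y_\eps$, and we are done. Otherwise, by the choice of $Y^{\rm hi}$, there is a random point $z'$ of $\beta Y^{\rm hi}$ with $|\Ex z'-z|\leq\beta\eps$. Both $|z|^2$ and $|z'|^2$ are at most $\beta^2\eps^{3/2}$.

Split each index into its low part $\ba$ and its high part $\ba'$. The corresponding moments of $b+z'$ and $b+z$ differ by $b^{\ba}(\Ex z'^{\,\ba'}-z^{\ba'})$. Since $w_a\geq1$, the first inequality in \eqref{tensor} gives
\[
\sum_{\ba}|b^{\ba}|^2\leq\frac1{1-|b|^2}\leq\frac1{\beta^2}
\]
and
\[
\sum_{\ba'}|\Ex z'^{\,\ba'}-z^{\ba'}|^2\leq\beta^2\eps^2+4\sum_{k\geq2}(\beta^2\eps^{3/2})^k\leq\beta^2(\eps^2+8\eps^3).
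\]
So the two moment vectors are within $\sqrt{\eps^2+8\eps^3}\leq\eps+4\eps^2$ of each other.
\end{proof}

\begin{theorem}\label{thm:all}
For every fixed $d\geq1$ it holds
\[
\lim_{\eps\to0}\eps^{n/m}\log K(\eps,A_{d,\infty})=\kappa .
\]
Equivalently, the infimum of $d_H(I,A_{d,\infty})$ over all inner schemes $I$ of size at most $K$ is asymptotic to $(\kappa/\log K)^{m/n}$ as $K\to\infty$.
\end{theorem}

\begin{proof}
Since $A_{1,\infty}\subset A_{d,\infty}$, the lower bound follows from Theorem \ref{thm:first} and Proposition \ref{weyl}. The upper bound follows from Proposition \ref{higher}.
\end{proof}

\section{Choosing the reference measure}\label{sec:ref}

We return to the hierarchy $I_{r,\rho}(\gamma)$ of Example \ref{ex:hr}, in which the basis is polynomial and one reference measure serves all levels. Limits are taken as $K_{r,\rho}\to\infty$ with $r\geq1$.

\subsection{An optimal measure}

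\begin{theorem}\label{thm:atomic}
There is a finite measure $\gamma$, concentrated on a countable subset of $E$, such that for every fixed $d\geq1$
\[
d_H(I_{r,\rho}(\gamma),A_{d,\infty})\sim(\kappa/\log K_{r,\rho})^{m/n}.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{thm:all}, only the upper bound is needed. By Proposition \ref{higher}, we can choose $\eps_k\sim(\kappa/\log2^k)^{m/n}$ such that $\#Y_{\eps_k}\leq2^k$ for large $k$. Form a sequence $x^1,x^2,\ldots$ in $E$ whose positions $2^k$ to $2^{k+1}-1$ contain all the points of $Y_{\eps_k}$, for large $k$.

Replace $x^i$ by $(1-\frac1{2i})x^i+\frac1{2i}\xi^i$. Here all the $\xi^i_a$ are independent and uniform on $[-s_a,s_a]$, with $s_a>0$ and $\sum_as_a^2\leq1$. The $i$th point stays in $E$ and moves by at most $1/i$. By \eqref{tensor}, the grid of the first $D$ points has error at most $(1+o(1))(\kappa/\log D)^{m/n}$ on $A_{d,\infty}$ as $D\to\infty$. Moreover, a Vandermonde determinant is a non-zero polynomial in the coordinates of the points. So, almost surely, for all $(r,\rho)$ the first $D_{r,\rho}$ points admit Lagrange interpolation by real polynomials of degree at most $r$ in $(x_a)_{a\in Z_\rho}$. Fix such a sequence.

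For each $D$, only finitely many pairs $(r,\rho)$ with $r\geq1$ satisfy $D_{r,\rho}=D$. Let $M_D\geq1$ bound on $E$ the squares of all their Lagrange polynomials. Let $\gamma$ give weight $\theta_i$ to $x^i$, where $\theta_1:=1$ and $\theta_{D+1}:=\theta_D/(2DM_D)$. Then $\sum_{j>D}\theta_j\leq\theta_D/(DM_D)$.

Let $D=D_{r,\rho}$ and $i\leq D$, and take as a density the square of the $i$th Lagrange polynomial. It gives mass $\theta_i\geq\theta_D$ to $x^i$ and mass at most $\theta_D/D$ to all other points together. After normalization, its moment vector is within $2\sqrt d/D$ of that of the Dirac measure at $x^i$. By convexity, the error of $I_{r,\rho}(\gamma)$ exceeds that of the first $D$ points by at most $2\sqrt d/D$. Since $\log D\sim\log K_{r,\rho}$, the result follows.
\end{proof}

\subsection{Gaussian measures}

Let the coordinates $x_a$ be independent centered Gaussian variables of variances $\lambda_a$. Suppose that their law gives positive mass to $E$, and let $\gamma$ be its restriction to $E$.

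\begin{proposition}\label{gauss}
For such a measure $\gamma$ and every $d\geq1$ it holds
\[
(\log K_{r,\rho})^{m/n}\,d_H(I_{r,\rho}(\gamma),A_{d,\infty})\to\infty .
\]
\end{proposition}

\begin{proof}
It suffices to treat $d=1$. Write $I:=I_{r,\rho}(\gamma)$, and let $\eps$ be its error, which is positive by Theorem \ref{thm:all}. We must show that $\eps^{n/m}\log K_{r,\rho}\to\infty$ along every sequence of levels for which $\eps\to0$.

Let $J:=\{a:\eps^2w_a\leq1/4\}$. Its cardinality $N$ is of order $\eps^{-n/m}$. By Proposition \ref{support}, $\sup_{\nu\in P(I)}\int x_a\,d\nu\geq1/2$ for all $a\in J$. If $a\notin Z_\rho$, these integrals vanish by symmetry. So $(2\rho+1)^n\geq N$.

By \cite[Thm.~7]{cw01}, there is an absolute constant $C_1>1$ such that $\|s\|_{L^2}\leq C_1^k\|s\|_{L^1}$ for every log-concave probability measure on a Euclidean space and every polynomial $s$ of degree at most $k$. This applies to the finite-dimensional marginals of $\gamma/\gamma(E)$ and to our densities, with $k=2r$. By the inequalities of Jensen and Cauchy--Schwarz, for $a\in J$ and $\ell>0$,
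\[
e^{\ell/2}\leq\sup_{\nu\in P(I)}\int e^{\ell x_a}d\nu\leq C_1^{2r}\,\gamma(E)^{-1/2}\,e^{\ell^2\lambda_a}.
\]
Thus $\lambda_a>0$, and the choice $\ell=1/(4\lambda_a)$ gives $1/\lambda_a\leq C_\gamma r$, with $C_\gamma$ depending only on $\gamma$.

Since $\prod_a(1+\lambda_a)^{-1/2}=\Ex\,e^{-|x|^2/2}>0$, the variances are summable. The $N$th largest of them is therefore $o(1/N)$, and so is $\min_{a\in J}\lambda_a$. Hence $r/N\to\infty$. We conclude from $\log K_{r,\rho}\geq\log\binom{N+r}{N}\geq N\log(r/N)$.
\end{proof}

\section{Consequences for Sobolev POPs}\label{sec:pop}

For a bounded Borel function $p:E\to\R$ and an inner scheme $I$, let
\[
p^*:=\inf_Ep,\qquad p^{\mathrm{inn}}_I:=\inf_{\nu\in P(I)}\int p\,d\nu .
\]

\subsection{Comparison with grid search}

We saw that grids are nearly optimal in the worst case. On average they are exactly optimal, for any distribution of objectives.

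\begin{theorem}\label{thm:grid}
Let $I$ be an inner scheme of size $K$. The random set $\mathcal Y$ of Proposition \ref{dpp} satisfies
\[
\Ex\min_{\mathcal Y}p\leq p^{\mathrm{inn}}_I
\]
for every bounded Borel function $p$. If $p$ is a random continuous function on $E$ with $\Ex\sup_E|p|<\infty$, then some deterministic grid $Y$ of at most $K$ points satisfies $\Ex\min_Yp\leq\Ex\,p^{\mathrm{inn}}_I$.
\end{theorem}

\begin{proof}
Proposition \ref{dpp} gives $\nu(p\leq s)\leq\Prob(\min_{\mathcal Y}p\leq s)$ for all $s\in\R$ and $\nu\in P(I)$. Integrating over $s$ proves the first claim. For the second, draw $\mathcal Y$ independently of $p$, apply Fubini's theorem, and fix a realization of $\mathcal Y$ that does at least as well as the average.
\end{proof}

This argument uses no property of $E$ other than being a compact metric space, so it also applies to finite-dimensional POPs.

\subsection{A fixed linear objective}

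The objectives that realize the Hausdorff distance may change with the level. We now show that no reference measure gives an error decaying like a power of the size, even for one linear objective with analytic data.

\begin{theorem}\label{thm:fixed}
For every non-zero finite measure $\gamma$ on $E$ there is a real analytic function $\varphi$ on $T^n$ such that $p(f):=-\int_{T^n}\varphi f$ satisfies
\[
p^{\mathrm{inn}}_{I_{r,\rho}(\gamma)}-p^*\geq\exp\big(-C(\log K_{r,\rho})^{1/(n+1)}\big)
\]
for all but finitely many pairs $(r,\rho)$ with $r\geq1$. The constant $C$ depends only on $n$.
\end{theorem}

\begin{proof}
Let $v_0:=1$, and let the other $v_a$ be independent and uniform on $[-e^{-|a|},e^{-|a|}]$. Then $\varphi:=\sum_aw_a^{1/2}v_au_a$ is analytic, $p=-\scal vx$, and $1\leq|v|\leq L$ with $L$ depending only on $n$. With $\hat v:=v/|v|$ we have
\[
p(x)-p^*=|v|(1-\scal{\hat v}{x})\geq\tfrac12|x-\hat v|^2 .
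\]
Fix $x\in E$ and $T\geq1$, and define $\eta$ by $8L^2\sqrt\eta=e^{-2T}$. Suppose that two values $v,v'$ both give $p(x)-p^*\leq2\eta$. Then $|\hat v-\hat v'|\leq4\sqrt\eta$. Since $|v|=1/\hat v_0$, it follows that $|v-v'|\leq2L^2|\hat v-\hat v'|\leq e^{-2T}$. So each $v_a$ is confined to a fixed interval of length $e^{-2T}$, which has probability at most $e^{-T}$ when $0<|a|\leq T$. By independence, there is $\alpha\in(0,1]$ depending only on $n$ such that
\[
\Prob(p(x)-p^*\leq2\eta)\leq e^{-\alpha T^{n+1}}.
\]
Let $I$ be an inner scheme of size $K\geq2$, and choose $T$ such that $\alpha T^{n+1}=4\log K$. If $p^{\mathrm{inn}}_I-p^*<\eta$, then some $\nu\in P(I)$ gives mass at least $1/2$ to the set $\{p-p^*\leq2\eta\}$. By Proposition \ref{dpp}, this set then has $\chi$-measure at least $1/(2K)$. By Fubini's theorem and Markov's inequality, this happens with probability at most $2K^{-3}$.

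Since $K_{r,\rho}\geq r+\rho+1$, these probabilities are summable over the levels of the hierarchy. As $\eta=e^{-4T}/(64L^4)$, the Borel--Cantelli lemma shows that almost every $\varphi$ has the required property.
\end{proof}

\begin{remark}
In \cite{hr24} the objective is also truncated to harmonic degree $\rho$. For a linear objective this amounts to projecting the measures $\nu$ on the frequencies in $Z_\rho$. Projecting $\chi$ as well preserves the inequality $\nu\leq K\chi$, so Theorem \ref{thm:fixed} also holds with that convention.
\end{remark}

\section{Conclusion}\label{sec:conclu}

On the unit ball of $H^m(T^n)$, and for moments of any fixed algebraic degree, the best Hausdorff error of SOS densities with Gram matrices of size $K$ is asymptotic to $(\kappa/\log K)^{m/n}$. A change of reference measure brings the inner hierarchy of \cite{hr24} to this value, and no change of measure or basis goes further. Inner approximations of polynomial size must therefore use other semidefinite lifts, or densities adapted to the objective.

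Two questions remain. One is the exact power of $\eps$ in Theorem \ref{thm:first}. The other is whether the constant $\kappa$ can be reached by a reference measure whose moments are available in closed form.

\end{document}
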